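\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Optimal Correlated Equilibria in Extensive-Form Games:\\
A Short Proof of the Information-Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the computation of optimal \emph{normal-form coarse correlated equilibria} (NFCCE), \emph{extensive-form coarse correlated equilibria} (EFCCE), and \emph{extensive-form correlated equilibria} (EFCE). For a timeable game with branching factor $b$, depth $d$, and information complexity $k$, Zhang, Farina, Celli, and Sandholm gave linear programs for these problems of size $O^*((b+1)^k)$, $O^*((b+d-1)^k)$, and $O^*((bd)^k)$, respectively. We give a short, self-contained proof of their theorem that uses no augmented game and no belief DAG. Its main point is that $k$ bounds the treewidth of a graph on the information sets. The same proof lowers the base for EFCE to $d(b-1)+1$, and extends to any perfect-recall game for which that graph has a narrow tree decomposition.
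\end{abstract}

\section{Introduction}

In a correlated equilibrium, a mediator draws a strategy profile at random and issues recommendations that no player gains by ignoring. In extensive-form games, the moment at which a player may stop obeying distinguishes three notions: NFCCE~\cite{MV}, EFCCE~\cite{FBS}, and EFCE~\cite{vSF}. Optimizing a linear objective is NP-hard for all three~\cite{vSF,FBS}, and the threshold problems are NP-complete~\cite{CHPS}. Polynomial algorithms are known for two-player games without chance~\cite{vSF} and, more generally, for triangle-free games~\cite{FS}.

Zhang, Farina, Celli, and Sandholm~\cite[Theorems 4.3 and 4.7]{ZFCS} confined the exponential cost to one parameter, the \emph{information complexity} $k$. Their bounds appear in Table~\ref{tab}. Their proof builds, for each notion, an augmented game in which the mediator is a player with imperfect recall. It then invokes the \emph{team belief DAG} theorem~\cite{ZFS} (see also~\cite{C26}) to represent that player's strategies, and finally counts the beliefs in the DAG. The same reduction appears in~\cite{ZSmed}. An earlier version of their paper~\cite{ZFCS0} constructs the DAG directly, on sets of histories annotated with triggers. In all these arguments the basic object is a set of nodes of an enlarged tree, and one must both justify the resulting DAG and work out which sets can occur.

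\paragraph{Contributions and paper structure}
We work with the information sets of the original game.
\begin{itemize}
\item[-] \emph{A simpler proof.} We record a pure profile by one \emph{label} per information set, taking at most $q$ values. Whether a labeling is valid can be checked on parent--child pairs (Lemma~\ref{lem:labels}). These pairs, and the sets of labels on which payoffs depend, fit in a tree decomposition with bags of size at most $k+1$ (Lemma~\ref{lem:width}). One distribution per bag then gives a linear program of size $O^*(q^k)$ (Theorem~\ref{th:main}). The decomposition is the same for all three notions.
\item[-] \emph{A stronger statement.} The base for EFCE improves, and $k$ can be replaced by the width of any given decomposition, even if the game is not timeable (Proposition~\ref{pr:lp}). Theorem 4.7 of~\cite{ZFCS} is phrased as a bound on their particular DAG. We recover that form too, in Section~\ref{se:dag}, although our algorithm does not need it.
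\end{itemize}

Several ingredients are borrowed. The values of a label are the cases listed in the counting argument of~\cite{ZFCS}; here they become the variables of the representation. The incentive constraints are standard~\cite{vSF,FBS}. Gluing consistent marginals goes back to Vorob'ev~\cite{V}, and is familiar from graphical models~\cite{WJ}, constraint satisfaction~\cite{KK}, and graphical games~\cite{KKLO,PR}. We include the short proofs of all of these.

The closest work in method is that of Zhang and Sandholm~\cite{ZStree}, who decompose team games along public states. An analogous view of correlated equilibria is sketched in~\cite[Section 4.1]{ZFCS0}. Those bags consist of nodes, so their width can be too large to be useful, and the feasible assignments to each bag must be generated and counted separately. With bags of information sets, the trivial bound of $q^{k+1}$ assignments is already the desired one.

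\begin{table}[ht]
\centering\small
\begin{tabular}{llccc}
\toprule
& Games & NFCCE & EFCCE & EFCE\\
\midrule
Zhang et al.~\cite{ZFCS} & timeable & $(b+1)^k$ & $(b+d-1)^k$ & $(bd)^k$\\
This paper & width $w$ & $(b+1)^w$ & $(b+d-1)^w$ & $(d(b-1)+1)^w$\\
\bottomrule
\end{tabular}
\caption{Sizes of the linear programs, up to polynomial factors. Every timeable game has an efficiently computable decomposition of width $w\le k$.}
\label{tab}
\end{table}

\section{Preliminaries}

We use the model of~\cite{ZFCS}. The \emph{size} of a linear program (LP) is its number of nonzero coefficients, and $O^*$ hides factors polynomial in the size of the game.

\subsection{Extensive-Form Games}

A game $\Gamma$ is played by chance and players $1,\dots,n$ on a finite tree $\mathcal H$ of depth $d$. At a leaf $z$, player $i$ receives $u_i(z)$, and $p(z)$ is the product of the chance probabilities above $z$. The nodes of each player are partitioned into \emph{infosets}. An infoset $I$ has an action set $A_I$ of size at most $b$. We write $h\preceq h'$ if $h$ is an ancestor of $h'$ or equals it. When one side is a set, we mean that the relation holds for some member.

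The \emph{sequence} $\sigma_i(h)$ lists the infoset--action pairs of player $i$ strictly above $h$. We assume \emph{perfect recall}: $\sigma_i$ takes a single value $\sigma(I)$ on each infoset $I$ of player $i$. A nonempty sequence is named by its last pair $Ja$, and the empty one is $\varnothing_i$. If $\sigma(I)=Ja$, we call $\pi(I):=J$ the \emph{parent} of $I$. This makes the infosets into a forest.

A \emph{pure profile} $x$ chooses an action $x(I)\in A_I$ at every infoset. We set $x[\sigma]=1$ if $x$ chooses all actions of the sequence $\sigma$, and $x[\sigma]=0$ otherwise. For an infoset, $x[I]:=x[\sigma(I)]$.

The game is \emph{timeable} if the nodes of each infoset have equal depth. Its \emph{connectivity graph} joins nodes $h,h'$ of equal depth whenever $h\preceq I$ and $h'\preceq I$ for some infoset $I$. The components of this graph are the \emph{public states}.

\begin{definition}
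For a node $h$, let $L(h)$ consist of the last infoset of each player who acts on the path from the root to $h$, with $h$ included. For a public state $P$, let $L(P):=\bigcup_{h\in P}L(h)$. The \emph{information complexity} is $k:=\max_P|L(P)|$.
\end{definition}

\subsection{Correlated Equilibria in Games}

\paragraph{Triggers and deviations}
Fix one of the three notions. A \emph{trigger} $\tau$ of player $i$ is $\varnothing_i$ for NFCCE, one of her infosets for EFCCE, and one of her sequences for EFCE. Let $\bar\tau$ be $J$ if $\tau$ is $J$ or $Ja$, and the root if $\tau=\varnothing_i$. We write $z\succeq\tau$ if the path to $z$ passes through $\tau$, which always holds for $\tau=\varnothing_i$.

A \emph{deviation} is a pair $(\tau,y)$, where $y$ is a pure strategy of the owner of $\tau$. If $x[\tau]=1$, it replaces $x$ by $y$ at all her infosets $I\succeq\bar\tau$. Otherwise it leaves $x$ unchanged. An \emph{equilibrium} is a distribution $\mu$ over pure profiles under which no deviation raises its owner's expected utility. It is \emph{optimal} for a function $g$ on the leaves if it maximizes the expectation of $g$ among equilibria.

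\paragraph{Correlation plans}
For a node $h$ and a trigger $\tau$ of player $i$ with $\bar\tau\preceq h$, put
\[
x[h,\bot]:=\prod_{j}x[\sigma_j(h)],
\qquad
x[h,\tau]:=x[\tau]\prod_{j\ne i}x[\sigma_j(h)].
\]
The \emph{correlation plan} of $\mu$ has an entry $\xi[z,\tau]:=\mathbb E_{x\sim\mu}\,x[z,\tau]$ for each leaf $z$ and each such $\tau$, including $\bot$. The expectation of $g$ is $\sum_z p(z)g(z)\xi[z,\bot]$.

\begin{lemma}[cf.~\cite{vSF,FBS}]\label{lem:inc}
One can construct in polynomial time a linear system in $(\xi,v)$ such that $\mu$ is an equilibrium if and only if its plan $\xi$ satisfies the system for some $v$.
\end{lemma}

\begin{proof}
A deviation $(\tau,y)$ of player $i$ matters only when $x[\tau]=1$, and only at leaves below $\bar\tau$. At such a leaf, $x[\tau]\,x[z,\bot]$ equals $x[z,\bot]$ if $z\succeq\tau$, and $0$ otherwise. The expected gain is therefore
\begin{equation}\label{eq:gain}
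\sum_{z\succeq\bar\tau}p(z)u_i(z)\,\xi[z,\tau]\,y[z]-\sum_{z\succeq\tau}p(z)u_i(z)\,\xi[z,\bot],
\end{equation}
where $y[z]$ indicates that $y$ chooses all of $i$'s actions from $\bar\tau$ to $z$. Introduce a variable $v_\tau[I]$ for each infoset $I\succeq\bar\tau$ of player $i$, and abbreviate
\[
W_\tau(\sigma):=\sum_{z:\,\sigma_i(z)=\sigma}p(z)u_i(z)\,\xi[z,\tau]+\sum_{I:\,\sigma(I)=\sigma}v_\tau[I].
\]
Let $V_\tau$ be $W_\tau(\varnothing_i)$ if $\tau=\varnothing_i$, and $v_\tau[\bar\tau]$ otherwise. For all $\tau$, all such $I$, and all $a\in A_I$, impose
\begin{equation}\label{eq:inc}
v_\tau[I]\ge W_\tau(Ia),
\qquad
V_\tau\le\sum_{z\succeq\tau}p(z)u_i(z)\,\xi[z,\bot].
\end{equation}
The first family of inequalities has a least solution, given from the leaves upward by $v_\tau[I]=\max_aW_\tau(Ia)$. This is backward induction, so the least possible $V_\tau$ is the maximum over $y$ of the first sum in~\eqref{eq:gain}. Hence~\eqref{eq:inc} is solvable exactly when no gain is positive.
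\end{proof}

It remains to describe the set of correlation plans.

\section{Unifying the Solution Concepts via Labels}

Informally, the label of an infoset is the action recommended there, unless the recommendations lead its owner elsewhere. In that case the label is the trigger for ignoring the first recommendation that does so. For an infoset $J$ of player $i$ and $a\in A_J$, define this trigger $T(J,a)$, along with a number $q$, as follows:
\[
\begin{array}{c|ccc}
 & \text{NFCCE} & \text{EFCCE} & \text{EFCE}\\ \hline
T(J,a) & \varnothing_i & J & Ja\\
q & b+1 & b+d-1 & d(b-1)+1
\end{array}
\]
We regard actions and triggers as distinct symbols.

\begin{definition}\label{def:label}
Let $I$ be an infoset with $\sigma(I)=(J_1a_1,\dots,J_{r-1}a_{r-1})$, and put $J_r:=I$. The \emph{label} of $I$ under a pure profile $x$ is
\[
\ell_x(I):=
\begin{cases}
x(I) & \text{if } x[I]=1,\\
T(J_e,x(J_e)) & \text{otherwise, where $e$ is the least index with } x(J_e)\ne a_e.
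\end{cases}
\]
Let $\Lambda_I$ be the set of possible values. A \emph{labeling} of a set of infosets assigns to each member $I$ an element of $\Lambda_I$.
\end{definition}

\begin{example}
Suppose a lone player has $d$ successive opportunities to exit or continue, and let $I$ be the last. For EFCCE and EFCE, the label of $I$ tells when she is first told to exit, if ever, so it has $d+1$ values. For NFCCE, all exits before $I$ share one label.
\end{example}

For an infoset $I$ with $\sigma(I)=Ja$, call a labeling $\ell$ \emph{consistent at $I$} if
\begin{equation}\label{eq:rule}
\begin{cases}
\ell(I)\in A_I & \text{when } \ell(J)=a,\\
\ell(I)=T(J,\ell(J)) & \text{when $\ell(J)$ is another action},\\
\ell(I)=\ell(J) & \text{when $\ell(J)$ is a trigger}.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:labels}
Labels have the following properties.
\begin{enumerate}
\item[(a)] $|\Lambda_I|\le q$ for every infoset $I$.
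\item[(b)] A labeling of all infosets equals $\ell_x$ for some $x$ if and only if it is consistent at every infoset that has a parent.
\item[(c)] Each $x[h,\tau]$, including $x[h,\bot]$, is an efficiently computable function $f_{h,\tau}$ of the restriction of $\ell_x$ to $L(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the notation of Definition~\ref{def:label}.

(a) There are at most $b$ actions, and at most $1$, $r-1$, or $(r-1)(b-1)$ triggers in the three cases. Moreover, $r\le d$.

(b) By definition, $\ell_x$ satisfies~\eqref{eq:rule}. Conversely, given a consistent $\ell$, set $x(I):=\ell(I)$ where this is an action, and choose $x(I)$ arbitrarily elsewhere. Then $\ell_x$ and $\ell$ agree at infosets without a parent. If they agree at $\pi(I)$, then~\eqref{eq:rule} either forces the same trigger at $I$, or makes both labels actions, and then both equal $x(I)$. By induction, $\ell_x=\ell$.

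(c) We determine each factor of $x[h,\tau]$. Empty sequences contribute $1$. Any other factor belongs to a player with a last infoset $I\in L(h)$. Her sequence at $h$ is either $\sigma(I)$, which is played exactly when $\ell_x(I)$ is an action, or some $Ia$, which is played exactly when $\ell_x(I)=a$. An EFCCE trigger is some $J_s$, and $x[J_s]=1$ exactly when $\ell_x(I)\notin\{J_1,\dots,J_{s-1}\}$. An EFCE trigger is some $J_sa$. Here the label reveals $e$ (take $e=r$ if it is an action) and the actions $x(J_1),\dots,x(J_e)$. These determine $x[J_sa]$ if $s\le e$, and $x[J_sa]=0$ if $s>e$.
\end{proof}

\section{Representing Correlation Plans}

By Lemma~\ref{lem:labels}, labels interact only within parent--child pairs and within the sets $L(z)$. We cover these by small sets arranged in a tree.

\begin{definition}
A \emph{decomposition of width $w$} is a list $K_0=\emptyset,K_1,\dots,K_M$ of sets of at most $w+1$ infosets, called \emph{bags}, such that:
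\begin{enumerate}
\item[(D1)] for each $t\ge1$, there is an $s(t)<t$ with $K_t\cap(K_0\cup\dots\cup K_{t-1})\subseteq K_{s(t)}$;
\item[(D2)] each infoset lies in some bag, together with its parent if it has one;
\item[(D3)] for each leaf $z$, some bag $K_{t(z)}$ contains $L(z)$.
\end{enumerate}
\end{definition}

This is a tree decomposition, listed from the root down, of the graph that joins each infoset to its parent and makes each $L(z)$ a clique.

\subsection{Bounding the Width}

The next lemma is the main step. Picture one token for each member of $L(P)$. The token of an infoset contained in $P$ starts on the parent of that infoset. We move these tokens down one at a time, so only one extra position is ever occupied.

\begin{lemma}\label{lem:width}
Every timeable game has a decomposition of width $k$ with $M\le2|\mathcal H|$, computable in polynomial time.
\end{lemma}

\begin{proof}
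The parents of adjacent nodes in the connectivity graph are equal or adjacent. So the parents of all nodes of a nonroot public state $P$ lie in one public state $P^-$. For the root state, read $L(P^-)$ as $K_0=\emptyset$. By timeability, each infoset is contained in one public state.

Let $I_1,\dots,I_m$ be the infosets contained in $P$, and let $U$ be the rest of $L(P)$. Passing from a node $h$ to its parent changes $L(h)$ in two ways at most: the infoset containing $h$, if any, is removed, and its parent, if any, is inserted. Hence, omitting parents that do not exist,
\begin{equation}\label{eq:up}
U\cup\{\pi(I_1),\dots,\pi(I_m)\}\subseteq L(P^-).
\end{equation}
Process the public states in order of depth. For each $P$, append the bags
\[
U\cup\{I_1,\dots,I_j\}\cup\{\pi(I_j),\dots,\pi(I_m)\}\qquad(j=1,\dots,m),
\]
and then the bag $L(P)$. Each has at most $|U|+m+1\le k+1$ members. There is one bag per infoset, which gives (D2), and one per public state, which gives (D3).

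For (D1), observe that the bags of a public state contain only infosets inside that state or of smaller depth. So $I_j$ appears for the first time in the $j$th bag of $P$. The rest of that bag lies in the preceding bag if $j>1$, and in the bag $L(P^-)$ if $j=1$, by~\eqref{eq:up}. Likewise, $L(P)$ lies in the preceding bag if $m>0$, and in $L(P^-)$ if $m=0$.
\end{proof}

\subsection{Optimal Correlation via Local Distributions}

Given a decomposition, let $\Omega_t$ be the set of labelings of $K_t$ that satisfy~\eqref{eq:rule} for every parent--child pair inside $K_t$. Consider the following program in the variables $\lambda,\xi,v$:
\begin{equation}\label{eq:lp}\tag{LP}
\begin{aligned}
\max\quad & \textstyle\sum_z p(z)g(z)\,\xi[z,\bot]\\
\text{s.t.}\quad
&\text{(i)}\ \ \lambda_t \text{ is a probability distribution on }\Omega_t && \forall t,\\
&\text{(ii)}\ \ \lambda_t\text{ and }\lambda_{s(t)}\text{ have the same marginal on }K_t\cap K_{s(t)} && \forall t\ge1,\\
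&\text{(iii)}\ \ \xi[z,\tau]=\textstyle\sum_{\omega\in\Omega_{t(z)}}\lambda_{t(z)}[\omega]\,f_{z,\tau}(\omega|_{L(z)}) && \forall z,\tau,\\
&\text{(iv)}\ \ (\xi,v)\text{ satisfies~\eqref{eq:inc}}.
\end{aligned}
\end{equation}

\begin{proposition}\label{pr:lp}
Let $\Gamma$ be any perfect-recall game, given with a decomposition $K_0,\dots,K_M$ of width $w$. The vectors $\xi$ allowed by \textup{(i)--(iii)} are exactly the correlation plans, and those allowed by \textup{(i)--(iv)} are exactly the plans of equilibria. The program has size $O^*((M+1)q^w)$ and can be constructed within the same time bound.
\end{proposition}

\begin{proof}
Given $\mu$, let $\lambda_t$ be the law of $\ell_x|_{K_t}$ for $x\sim\mu$. By Lemma~\ref{lem:labels}, (i)--(iii) hold with $\xi$ the plan of $\mu$.

Conversely, suppose (i)--(iii) hold. We draw a labeling bag by bag, so that its restriction to each processed bag $K_t$ has law $\lambda_t$. When we reach $K_t$, the part of it already labeled is $K_t\cap K_{s(t)}$, by (D1). By induction and (ii), those labels are distributed according to the marginal of $\lambda_t$. We may therefore draw the remaining labels from $\lambda_t$ conditioned on them, and the labels of $K_t$ then have law $\lambda_t$.

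By (D2), the final labeling is defined and consistent everywhere. Lemma~\ref{lem:labels}(b) turns it into a random pure profile, whose plan is $\xi$ by Lemma~\ref{lem:labels}(c) and (iii). The claim about equilibria now follows from Lemma~\ref{lem:inc}.

Finally, a bag has at most $q^{w+1}$ labelings by Lemma~\ref{lem:labels}(a), and we can list them and test~\eqref{eq:rule} directly. Each $t$ in (i) and (ii), and each of the polynomially many pairs in (iii), contributes $O(q^{w+1})$ coefficients. One factor of $q$ is absorbed by $O^*$.
\end{proof}

\begin{theorem}\label{th:main}
In a timeable perfect-recall game with information complexity $k$, branching factor $b$, and depth $d$, an optimal equilibrium for any objective $g$ can be computed by an LP whose size and construction time are
\[
O^*\big((b+1)^k\big)\text{ for NFCCE},\qquad
O^*\big((b+d-1)^k\big)\text{ for EFCCE},
\]
\[
O^*\big((d(b-1)+1)^k\big)\le O^*\big((bd)^k\big)\text{ for EFCE}.
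\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{pr:lp} to the decomposition of Lemma~\ref{lem:width}. Given an optimal solution of~\eqref{eq:lp}, the procedure in the preceding proof samples from an optimal equilibrium.
\end{proof}

\subsection{Discussion: Relationship to the Correlation DAG}\label{se:dag}

The proof of the main theorem is complete. We now show that Lemma~\ref{lem:labels} also bounds the quantity $R$ in terms of which~\cite[Theorem 4.7]{ZFCS} is stated. This is their counting argument, expressed with labels.

In their augmented game $\hat\Gamma$~\cite[Definition 3.1]{ZFCS}, which has polynomial size, at most one player deviates and a mediator chooses for everyone who has not. The mediator has one infoset $\hat I$ for each infoset $I$ of $\Gamma$, so its pure strategies are the pure profiles $x$. Consider the layers of $\hat\Gamma$ in which the mediator acts. Each node $\eta$ in these layers records a node $h_\eta$ of $\Gamma$ and the activated trigger $\tau_\eta$, possibly $\bot$. (A dummy node just after a chance node $h$ records $h$.) By construction:
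\begin{itemize}
\item two such nodes share a layer exactly when their recorded nodes have equal depth, and $\eta\preceq\eta'$ implies $h_\eta\preceq h_{\eta'}$;
\item $\eta\in\hat I$ exactly when $h_\eta\in I$ and $\tau_\eta$ does not belong to the owner of $I$;
\item $x$ \emph{reaches} $\eta$, meaning that it chooses all mediator actions above $\eta$, exactly when $x[h_\eta,\tau_\eta]=1$.
\end{itemize}
Let $\hat G$ be the connectivity graph of $\hat\Gamma$ formed with the mediator's infosets alone. A \emph{belief} is a set that contains a mediator node and is a component of the subgraph of $\hat G$ induced by the nodes that some $x$ reaches. The quantity $R$ counts pairs $(B,\alpha)$, where $B$ is a belief and $\alpha$ chooses an action at each $\hat I$ meeting $B$.

\begin{proposition}
For a timeable game, $R\le|\hat\Gamma|\,q^k=O^*(q^k)$, where $|\hat\Gamma|$ is the number of nodes of $\hat\Gamma$.
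\end{proposition}

\begin{proof}
Given $(B,\alpha)$, take an $x$ that produces $B$, and overwrite it with $\alpha$. This does not change which nodes are reached in the layer of $B$. Pick $\eta\in B$, let $C$ be its component in $\hat G$, and let $P$ be the public state of $h_\eta$. Adjacent nodes of $C$ record equal or adjacent nodes of $\Gamma$, so all nodes of $C$ record nodes of $P$.

By Lemma~\ref{lem:labels}(c), $\ell_x|_{L(P)}$ determines which nodes of $C$ are reached. Together with $\eta$, it thus determines $B$. If $\hat I$ meets $B$, then $I\in L(P)$ and $x[I]=1$, so $\alpha(\hat I)=\ell_x(I)$. Hence $(\eta,\ell_x|_{L(P)})$ determines $(B,\alpha)$, and it takes at most $|\hat\Gamma|\,q^k$ values.
\end{proof}

The program~\eqref{eq:lp} can be exponentially smaller than the DAG, as a game from~\cite[Section 4.4]{ZFCS} shows. Chance privately gives Player 1 one of $N$ types, and she exits or continues. If she continues, Player 2 moves without learning the type. Here $k=N+1$ and the DAG is exponential in $N$. Writing $I_1,\dots,I_N$ and $J$ for the two players' infosets, the bags $\{I_t,J\}$ form a decomposition of width $1$.

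\section{Conclusions and Future Research}

The information-complexity bounds follow from two facts: an infoset has few labels, and the graph of interactions between labels has treewidth at most $k$. We have not revisited the separate results of~\cite{ZFCS} on public actions, public chance, hardness, or column generation. In particular, two-player games with public chance are tractable even when the treewidth is large. It would be interesting to find an equally short argument that covers both those games and games of small width.

\end{document}
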